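# The Exact Asymptotics of the Central Path in Convex Quadratic Symmetric Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the central path of a strictly feasible problem over a symmetric cone of rank $r\ge2$ can approach the solution set, assuming neither strict complementarity nor nondegeneracy. The eigenvalues along the path behave like rational powers of the barrier parameter $\mu$. A midpoint condition characterizes the exponents that occur for linear, convex quadratic and Cartesian $P_*(\kappa)$ problems. The path is analytic in $\mu^{1/q}$, where $q$ is the least common denominator of the exponents. For the three classes, $q$ is at most $2^{r-2}$, $2^{r-1}$ and $3^{r-1}$, respectively, and these bounds are attained on every irreducible cone. Unless all exponents equal $1/2$, the number $q$ is also the least degree of polynomial arcs that can reduce the gap superlinearly from a central point while staying in a neighborhood of the path.

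## 1 Introduction

The subject of this paper is the behavior of the central path of convex quadratic symmetric cone optimization (CQSCO) near the optimal set. This behavior decides how far a predictor step can go.

Kheirfam [1] gave a corrector–predictor method for CQSCO with an $O(\sqrt r\log(1/\epsilon))$ iteration bound, where $r$ is the rank of the cone. He proposed Cartesian $P_*(\kappa)$ complementarity problems as the next case to study. The methods that motivated his work, due to Liu and Potra [2], Potra [3] and Gurtuna et al. [4], treat the nonnegative orthant. They have a further property: with higher order predictors, they converge superlinearly without strict complementarity. This rests on the theorem of Stoer and Wechs [5] that, over the orthant, the path is analytic in $\sqrt\mu$ at $\mu=0$.

For semidefinite optimization (SDO), Halická [6] proved analyticity in $\mu$ under strict complementarity. Preiss and Stoer [7] treated weighted paths, and asked whether some root of $\mu$ restores analyticity in general. Halická et al. [8] showed that the limit need not be the analytic center of the optimal set. Da Cruz Neto et al. [9] described the path for a class of problems in which $\sqrt\mu$ again suffices. Sturm's error bounds [10] control the distance to the optimal set, but not the distance to the limit.

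For SDO with matrices of order $r$ and $m$ constraints, Basu and Mohammad-Nezhad [11,12] proved that the path converges at the rate $\mu^{1/\gamma}$ with $\gamma=2^{O(m+r^2)}$. They also proved that it is analytic in $\mu^{1/\rho}$ with $\rho\le2^{O(m^2+r^2m+r^4)}$. The least such $\rho$ is called the *ramification index*. These are the best bounds known to us. Recently, Mohammad-Nezhad et al. [13] studied the ramification of weighted paths in connection with superlinear convergence.

We answer these questions exactly for the central path of strictly feasible problems over every symmetric cone.

- After scaling in one fixed Jordan frame, the path converges to the center of a limiting problem. This identifies its limit point, and shows that the ramification index is the least common denominator $q$ of the eigenvalue exponents (Theorem 4.1).
- We give necessary and sufficient conditions for a list of exponents to occur in a linear, a convex quadratic, or a Cartesian $P_*(\kappa)$ problem (Theorem 5.1).
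- For $r\ge2$, the sharp bounds on $q$ in these classes are $2^{r-2}$, $2^{r-1}$ and $3^{r-1}$. They do not depend on the dimension, the number of constraints, or $\kappa$. In particular, the ramification indices of SDO of order $r$ are exactly $1,2,\dots,2^{r-2}$ (Theorem 5.2).
- Unless all exponents are $1/2$, polynomial arcs of degree less than $q$ inside a wide neighborhood give at most linear convergence. From a central point, degree $q$ gives a superlinear step (Theorem 5.3).

As a by-product, we bound from below the size of every symmetric cone representation of a rational power (Theorem 5.4). The constants in our asymptotic estimates depend on the instance, and we do not improve the iteration bound of [1].

Scaling followed by the implicit function theorem is the technique of [5–7,9], where the exponents are known in advance. Our limiting problem is an initial degeneration, as in the theory of Gröbner bases. The midpoint sets that appear are the mediated sets of Reznick [14], whose minimal size was studied by Wang [15]. The new points are that a fixed frame always suffices, and that centrality forces the midpoint condition.

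Section 2 collects the algebraic tools, and Sect. 3 introduces the problems and their exponents. Section 4 constructs the limiting problem. Section 5 derives the classification and its consequences, and Sect. 6 concludes.

## 2 Euclidean Jordan Algebra

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$ and dimension $n$. It has identity $e$, cone of squares $\mathcal K$, quadratic representation $P$, and inner product $\langle x,s\rangle=\mathrm{Tr}(x\circ s)$. It is an orthogonal sum of simple ideals of ranks $r_1,\dots,r_N$. We write $x^\nu$ for the component of $x$ in the $\nu$th ideal, and put

$$h:=\sum_{\nu=1}^N\binom{r_\nu}{2}.$$

Thus a half-line contributes $0$ to $h$, and a second-order cone contributes $1$. For positive quantities, $f\asymp g$ means that $f/g$ stays between two positive constants.

**Lemma 2.1** (Chapters II–IV in [16]) *Let $\{c_1,\dots,c_r\}$ be a Jordan frame.*

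(i) *There is an orthogonal Peirce decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$ with $\mathcal J_{ii}=\mathbb Rc_i$. The space $\mathcal J_{ij}$ is nonzero iff $c_i$ and $c_j$ lie in the same simple ideal. The operator $P(\sum d_ic_i)$ multiplies $\mathcal J_{ij}$ by $d_id_j$.*

(ii) *For invertible $d$, the operator $P(d)$ is self-adjoint and preserves $\mathrm{int}\,\mathcal K$ and each ideal. Moreover, $(P(d)x)^{-1}=P(d)^{-1}x^{-1}$ and $\det(P(d)x)=(\det d)^2\det x$.*

(iii) *On $\mathrm{int}\,\mathcal K$, the map $x\mapsto x^{-1}$ has the negative definite derivative $-P(x^{-1})$.*

(iv) *For an idempotent $c$, the operator $P(c)$ is the orthogonal projection onto the subalgebra $\mathcal J(c)=\{x:c\circ x=x\}$. It maps $\mathcal K$ onto the cone of $\mathcal J(c)$, and interior points to interior points. Every nonzero face of $\mathcal K$ is such a cone.*

**Lemma 2.2** ([17]) *If $y-x\in\mathcal K$, then the $k$th largest eigenvalue of $y$ is at least that of $x$, for every $k$.*

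We also need two standard facts from real algebraic geometry.

**Lemma 2.3** ([18,19]) *A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function on $]0,1]$ is, near $0$, a convergent power series in $\mu^{1/p}$ for some positive integer $p$.*

## 3 The Central Path

Let $\mathcal M\subset\mathcal J\times\mathcal J$ be an affine space whose direction space $\mathcal L$ has dimension $n$. We seek $z=(x,s)\in\mathcal M\cap\mathcal K^2$ with $x\circ s=0$.

Consider first the CQSCO problem

$$\min\{\langle c,x\rangle+\tfrac12\langle x,Qx\rangle:\ Ax=b,\ x\in\mathcal K\},$$

where $Q$ is self-adjoint and positive semidefinite. Its optimality conditions have the above form, with

$$\mathcal M=\{(x,s):Ax=b,\ s=c+Qx-A^Ty\text{ for some }y\}.$$

We distinguish three classes. In each, the stated relations hold for all $(u,v),(u',v')\in\mathcal L$.

**(I)** *Linear problems*, that is, $Q=0$. Here $\langle u,v'\rangle=0$.

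**(II)** *CQSCO problems.* Here $\langle u,v'\rangle=\langle u',v\rangle$ and $\langle u,v\rangle\ge0$.

**(III)** *Cartesian $P_*(\kappa)$ problems*, for some $\kappa\ge0$. These are defined by

$$\langle u,v\rangle+4\kappa\sum_{\nu=1}^N\max\{\langle u^\nu,v^\nu\rangle,0\}\ge0.\tag1$$

Each class contains the previous one. The Cartesian property for a coarser partition into blocks implies (1).

We always assume the interior-point condition (IPC): some $(x^0,s^0)\in\mathcal M$ lies in $\mathrm{int}\,\mathcal K^2$. A *$\mu$-center* is a point $(x,\mu x^{-1})\in\mathcal M$ with $x\in\mathrm{int}\,\mathcal K$. We put $g(z):=\langle x,s\rangle/r$.

The next lemma is essentially known, see [20]. We include a proof for the present format.

**Lemma 3.1** *Let $\mathcal M$ be of class* (III) *and let $\mu>0$.*

(i) *For $z,z'\in\mathcal M\cap\mathcal K^2$,*

$$\langle x,s'\rangle+\langle x',s\rangle\le(1+4\kappa)\,r\,(g(z)+g(z')).\tag2$$

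(ii) *For $x\in\mathrm{int}\,\mathcal K$, the map $(u,v)\mapsto v+\mu P(x^{-1})u$ is a bijection from $\mathcal L$ to $\mathcal J$.*

(iii) *Under the IPC, there is exactly one $\mu$-center $z(\mu)=(x(\mu),s(\mu))$.*

*Proof* For $(u,v)=z-z'$, we have $\langle u^\nu,v^\nu\rangle\le\langle x^\nu,s^\nu\rangle+\langle x'^\nu,s'^\nu\rangle$. Substituting this in the sum in (1) gives (2).

By (1), no element of $\mathcal L$ has all products $\langle u^\nu,v^\nu\rangle$ nonpositive and one of them negative. Together with Lemma 2.1(iii), this proves injectivity in (ii) and uniqueness in (iii).

For existence, consider $\mathcal M+\lambda(0,\mu(x^0)^{-1}-s^0)$ for $0\le\lambda\le1$. This space contains the interior point $(x^0,(1-\lambda)s^0+\lambda\mu(x^0)^{-1})$, which is a $\mu$-center when $\lambda=1$. The set of $\lambda$ for which a $\mu$-center exists is open, by (ii) and the implicit function theorem. It is closed, because (2) bounds both $x$ and $\mu x^{-1}$ uniformly in $\lambda$. Hence it contains $0$. □

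The central path $z(\mu)$ is semialgebraic, and it is bounded on $]0,1]$ by (2). By Lemma 2.3, there is a spectral decomposition

$$x(\mu)=\sum_{i=1}^r\lambda_i(\mu)c_i(\mu)\tag3$$

in which all $\lambda_i(\mu)$ and $c_i(\mu)$ are convergent power series in $\mu^{1/p}$ near $0$, for a common $p$. The limits $c_i(0)$ form a Jordan frame. Since $x(\mu)$ and $\mu x(\mu)^{-1}$ are bounded,

$$\lambda_i(\mu)\asymp\mu^{a_i},\qquad a_i\in\mathbb Q\cap[0,1].$$

We call $a_1,\dots,a_r$ the *exponents* of the problem. Each is attached to the simple ideal containing $c_i(0)$.

The following lemma replaces the moving frame in (3) by its limit. It is the step on which everything else depends.

**Lemma 3.2** *For every $i$, we have $\langle x(\mu),c_i(0)\rangle=O(\mu^{a_i})$.*

*Proof* Let $\mu_j=j^p\mu$ for $j=1,\dots,p$. We have $s(\mu_j)-\mu_j\lambda_i(\mu_j)^{-1}c_i(\mu_j)\in\mathcal K$. Applying (2) to $z(\mu)$ and $z(\mu_j)$, we get

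$$0\le\langle x(\mu),c_i(\mu_j)\rangle\le2(1+4\kappa)\,r\,\lambda_i(\mu_j)=O(\mu^{a_i}).\tag4$$

The power series of $c_i$ gives

$$c_i(\mu_j)=c_i(0)+\sum_{k=1}^{p-1}j^k\mu^{k/p}c_{ik}+O(\mu).$$

The Vandermonde matrix is nonsingular, so there are constants $\gamma_j$ with $\sum_j\gamma_j=1$ and $\sum_j\gamma_jj^k=0$ for $1\le k<p$. Therefore

$$c_i(0)=\sum_{j=1}^p\gamma_jc_i(\mu_j)+O(\mu).$$

Since $x(\mu)$ is bounded and $a_i\le1$, the claim follows from (4). □

## 4 The Limiting Problem

For the moment, let $\{c_i\}$ be any Jordan frame, and let $a_1,\dots,a_r\in[0,1]$ be arbitrary. Define

$$D_\mu:=P\Big(\sum_i\mu^{a_i/2}c_i\Big),\qquad T_\mu(x,s):=(D_\mu x,\ \mu D_\mu^{-1}s),$$

$$\mathcal J[\omega]:=\bigoplus_{a_i+a_j=2\omega}\mathcal J_{ij},\qquad E_\omega:=\mathcal J[\omega]\times\mathcal J[1-\omega].$$

The operator $T_\mu$ multiplies $E_\omega$ by $\mu^\omega$. We call $\omega\in[0,1]$ the *weight* of $E_\omega$. We write $x[\omega]$ and $z_\omega$ for the components of $x$ and $z$ in $\mathcal J[\omega]$ and $E_\omega$.

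Note that $T_\mu(x,x^{-1})=(D_\mu x,\mu(D_\mu x)^{-1})$ and $D_\mu e=\sum\mu^{a_i}c_i$. Suppose that $x'$ ranges over a compact subset of $\mathrm{int}\,\mathcal K$. Then Lemma 2.2, applied in each ideal, shows that, in a suitable order,

$$\lambda_i(D_\mu x')\asymp\mu^{a_i},\qquad\langle D_\mu x',c_i\rangle\asymp\mu^{a_i}.\tag5$$

Choose a basis $l_1,\dots,l_n$ of $\mathcal L$ adapted to the increasing family of subspaces $\mathcal L\cap\bigoplus_{\omega'\le\omega}E_{\omega'}$. Let $\omega_k$ be the largest weight occurring in $l_k$. The leading parts $(l_k)_{\omega_k}$ are then linearly independent, and

$$\mu^{\omega_k}T_\mu^{-1}l_k\longrightarrow(l_k)_{\omega_k}\qquad(\mu\to0).\tag6$$

Let $\mathcal L^0$ be the span of the leading parts. It has dimension $n$, and it contains all components $z_\omega$ of each of its elements.

The map $T_\mu^{-1}$ multiplies every product $\langle u^\nu,v'^\nu\rangle$ by $\mu^{-1}$. Hence, by (6), $\mathcal L^0$ satisfies each relation in (I)–(III) that $\mathcal L$ satisfies.

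For $z^\circ\in\mathcal M\cap E_0$, we call $\mathcal M^0:=z^\circ+\mathcal L^0$ the *limiting problem*. The data $(\{c_i\},a,z^\circ)$ are *adapted* if the $a_i$ are rational and $\mathcal M^0$ satisfies the IPC.

**Theorem 4.1** *Let $\mathcal M$ be of class* (III) *and satisfy the IPC. Then adapted data exist. For any adapted data, let $q$ be the least common denominator of the $a_i$, and let $\hat z=(\hat x,\hat x^{-1})$ be the $1$-center of $\mathcal M^0$. Then:*

(i) *$T_\mu^{-1}z(\mu)\to\hat z$ as $\mu\to0$, and the $a_i$ are the exponents of $\mathcal M$.*

(ii) *The limit of the central path is $z^*=\hat z_0=(\hat x[0],\hat x^{-1}[1])$.*

(iii) *Near $0$, $z(\mu)$ is a convergent power series in $\mu^{1/\rho}$ iff $q$ divides $\rho$. In particular, the ramification index is $q$, and $\|z(\mu)-z^*\|=O(\mu^{1/q})$.*

*Proof* Take the frame $c_i=c_i(0)$ and the exponents from (3). Put $x'(\mu)=D_\mu^{-1}x(\mu)$. By Lemmas 3.2 and 2.1(ii),

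$$\mathrm{Tr}\,x'(\mu)=\sum_i\mu^{-a_i}\langle x(\mu),c_i\rangle=O(1),\qquad\det x'(\mu)=\prod_i\mu^{-a_i}\lambda_i(\mu)\asymp1.$$

Thus $x'(\mu)$ stays in a compact subset of $\mathrm{int}\,\mathcal K$. It is semialgebraic, so it converges. Hence $T_\mu^{-1}z(\mu)=(x'(\mu),x'(\mu)^{-1})$ tends to an interior point $z'$.

It follows that $z(\mu)$ tends to $z^\circ:=z'_0\in\mathcal M\cap E_0$. As $T_\mu z^\circ=z^\circ$, we have $T_\mu^{-1}z(\mu)\in z^\circ+T_\mu^{-1}\mathcal L$. By (6), $z'\in z^\circ+\mathcal L^0$. So these data are adapted.

Now take any adapted data. For real $t\ne0$, put $d(t)=\sum t^{qa_i}c_i$ and

$$T(t)(x,s):=\big(P(d(t))x,\ t^{2q}P(d(t))^{-1}s\big).$$

This map multiplies $E_\omega$ by the integer power $t^{2q\omega}$. For $t>0$, it equals $T_{t^{2q}}$. The vectors $l_k(t):=t^{2q\omega_k}T(t)^{-1}l_k$ are polynomials in $t$, and $l_k(0)=(l_k)_{\omega_k}$.

Consider the following system in $\xi\in\mathbb R^n$:

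$$(x,s)=z^\circ+\sum_k\xi_kl_k(t),\qquad s=x^{-1}.$$

At $t=0$, it has a solution with $(x,s)=\hat z$. Its Jacobian there is nonsingular, by Lemma 3.1(ii) applied to $\mathcal L^0$. The analytic implicit function theorem gives a solution $\hat z(t)\in\mathrm{int}\,\mathcal K^2$, analytic near $t=0$, with $\hat z(0)=\hat z$.

For small $t\ne0$ of either sign, $T(t)\hat z(t)$ lies in $\mathcal M$. By Lemma 2.1(ii), it is a $t^{2q}$-center. Uniqueness gives

$$z(t^{2q})=T(t)\hat z(t).$$

Together with (5), this proves (i) and (ii).

The right-hand side is analytic at $t=0$, and the left-hand side is even in $t$. So $z(\mu)$ is a convergent power series in $t^2=\mu^{1/q}$. Conversely, $\langle x(\mu),c_i\rangle\asymp\mu^{a_i}$. Hence an expansion in $\mu^{1/\rho}$ forces $\rho a_i\in\mathbb Z$ for all $i$. □

## 5 Analysis

We first decide which exponents occur, and then bound their denominator. The last two subsections give the consequences for predictor steps and for conic representations.

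### 5.1 The Possible Exponents

Let numbers $a_i$ be attached to the elements $c_i$ of a Jordan frame. We call $\omega$ a *midpoint* if $\omega=(a_j+a_l)/2$, where $a_j\ne a_l$ and $c_j,c_l$ lie in the same simple ideal. There are at most $h$ midpoints.

**Theorem 5.1** *The numbers $a_1,\dots,a_r\in[0,1]$ are the exponents of some problem over $\mathcal K$ that satisfies the IPC and is*

- *of class* (I) *iff every $a_i\notin\{0,1\}$ is a midpoint;*
- *of class* (II) *iff every $a_i\notin\{0,\frac12,1\}$ is a midpoint;*
- *of class* (III)*, for any given $\kappa\ge0$, iff for every $a_i\notin\{0,\frac12,1\}$ at least one of $a_i$ and $1-a_i$ is a midpoint.*

*Proof* *Necessity.* Take adapted data, and write $\hat z=(\hat x,\hat s)$. Since $\hat z-z^\circ\in\mathcal L^0$ and $z^\circ\in E_0$, we have

$$\hat z_\omega=(\hat x[\omega],\hat s[1-\omega])\in\mathcal L^0\qquad(\omega\ne0).\tag7$$

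Put $\beta_\nu(\omega)=\langle\hat x[\omega]^\nu,\hat s[\omega]^\nu\rangle$ and $\beta(\omega)=\sum_\nu\beta_\nu(\omega)$.

Suppose that $\omega$ is not a midpoint. By Lemma 2.1(i), $\mathcal J[\omega]$ is then the subalgebra $\mathcal J(c)$ with $c=\sum_{a_i=\omega}c_i$, or is zero if $\omega$ is not an exponent. By Lemma 2.1(iv), $\hat x[\omega]$ and $\hat s[\omega]$ lie in the interior of its cone. Thus, for $\omega$ not a midpoint,

$$\beta_\nu(\omega)\ge0\ \text{ for all }\nu,\qquad\beta(\omega)>0\ \text{ if }\omega\text{ is an exponent}.\tag8$$

Let $\omega\in\,]0,1[$ be an exponent. In class (I), the orthogonality relation applied to $\hat z_\omega$ and $\hat z_{1-\omega}$ gives $\beta(\omega)=0$. By (8), $\omega$ is a midpoint.

Now let $\omega\ne\frac12$. By (7), $(u,v)=\hat z_\omega\pm\hat z_{1-\omega}$ lies in $\mathcal L^0$. The orthogonality of the Peirce spaces gives

$$\langle u^\nu,v^\nu\rangle=\pm\big(\beta_\nu(\omega)+\beta_\nu(1-\omega)\big).\tag9$$

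In class (II), monotonicity with both signs gives $\beta(\omega)+\beta(1-\omega)=0$. Symmetry gives $\beta(\omega)=\beta(1-\omega)$. Hence $\beta(\omega)=0$, and $\omega$ is a midpoint.

In class (III), suppose that neither $\omega$ nor $1-\omega$ is a midpoint. With the minus sign, (8) and (9) make all block products nonpositive and one of them negative. This contradicts (1).

*Sufficiency.* Let $I_0$ and $I_1$ contain the indices with $a_i=0$ and $a_i=1$. In classes (II) and (III), let $I_{1/2}$ contain those with $a_i=\frac12$. In class (I), let $I_{1/2}$ be empty. Put each remaining index in $I'$ if $a_i$ is a midpoint, and otherwise in $I''$. In the latter case, $1-a_i$ is a midpoint.

Fix a unit vector $f_{jl}$ in each nonzero $\mathcal J_{jl}$ with $j<l$. For $i\in I'\cup I''$, choose a pair $(j,l)$ that produces the relevant midpoint, and put $f_i=f_{jl}$. Write $x_i=\langle x,c_i\rangle$ and $x^{\rm off}=x-\sum x_ic_i$, and similarly for $s$. Define $\mathcal M$ by

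$$\begin{gathered}x_i=1\ \ (i\in I_0),\qquad s_i=1\ \ (i\in I_1),\qquad s_i=x_i\ \ (i\in I_{1/2}),\\ x_i=\langle f_i,x\rangle\ \ (i\in I'),\qquad s_i=\langle f_i,x\rangle\ \ (i\in I''),\\ s^{\rm off}=-\sum_{i\in I'}s_if_i-\sum_{i\in I''}x_if_i.\end{gathered}\tag{10}$$

The free variables are $x^{\rm off}$ and one of $x_i,s_i$ for each $i$. So $\dim\mathcal M=n$. On the direction space, $\langle u,v\rangle=\sum_{i\in I_{1/2}}u_i^2\ge0$. Hence (1) holds for every $\kappa$.

If $I''$ is empty, then (10) is the affine part of the optimality conditions of

$$\min\Big\{\sum_{i\in I_1}x_i+\frac12\sum_{i\in I_{1/2}}x_i^2:\ x_i=1\ (i\in I_0),\ x_i=\langle f_i,x\rangle\ (i\in I'),\ x\in\mathcal K\Big\}.$$

This problem is linear if $I_{1/2}$ is also empty. Thus $\mathcal M$ belongs to the required class.

To verify the IPC, let $\phi(\omega)=\omega(1-\omega)$ and $\varepsilon>0$. Set

$$x_i=s_i=\varepsilon^{\phi(a_i)},\qquad x^{\rm off}=\sum\varepsilon^{\phi((a_j+a_l)/2)}f_{jl},$$

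where the sum runs over the distinct chosen pairs. Define $s^{\rm off}$ by the last equation of (10). Since $\phi(\omega)=\phi(1-\omega)$, all equations of (10) hold.

For each chosen pair, strict concavity gives $\phi((a_j+a_l)/2)>(\phi(a_j)+\phi(a_l))/2$. Therefore the images of $x$ and $s$ under $P(\sum\varepsilon^{-\phi(a_i)/2}c_i)$ both tend to $e$ as $\varepsilon\to0$. So $x$ and $s$ are interior for small $\varepsilon$.

Finally, each scalar equation in (10) involves coordinates of a single weight, and the inhomogeneous equations have weight $0$. Hence $T_\mu\mathcal M=\mathcal M$, and $z(\mu)=T_\mu z(1)$. By (5), the exponents are $a_1,\dots,a_r$. □

For example, the exponents $0,\frac13,\frac23,1$ arise from minimizing $X_{44}$ over positive semidefinite matrices of order four, subject to $X_{11}=1$, $X_{22}=\sqrt2X_{13}$ and $X_{33}=\sqrt2X_{24}$.

### 5.2 The Ramification Index

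The first lemma is a determinant bound for mediated sets; compare [15].

**Lemma 5.1** *Let $F$ be $\{0,1\}$ or $\{0,\frac12,1\}$. Let $b_1,\dots,b_k$ be distinct numbers in $[0,1]\setminus F$, each of which is the mean of two different elements of $F\cup\{b_1,\dots,b_k\}$. Then these numbers and those of $F$ have a common denominator at most $2^k$ in the first case, and at most $2^{k+1}$ in the second.*

*Proof* The mean relations form a system $Cb=f$, where $f$ is integral in the first case and half-integral in the second. The integer matrix $C$ has diagonal entries $2$, nonpositive off-diagonal entries, and nonnegative row sums.

Suppose that $Cy=0$ with $y\ne0$. Regard $y$ as a function on the $b_i$, and extend it by zero on $F$. Among the points where $|y|$ is maximal, take the largest one, $b_i$. One of the two terms in its mean relation exceeds $b_i$, so $|y|$ is not maximal at that term. This gives $2|y_i|<2\max|y|$, a contradiction. Hence $C$ is nonsingular.

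A step of Gaussian elimination preserves the signs of the off-diagonal entries and of the row sums, and does not increase the diagonal. A zero pivot would give a zero row. So every pivot lies in $]0,2]$, and $0<\det C\le2^k$. Cramer's rule completes the proof. □

The next lemma treats class (III).

**Lemma 5.2** *Let the exponents satisfy the third condition of Theorem 5.1, and let $k$ be the number of distinct values of $|2a_i-1|$ in $]0,1[$. Then $q\le3^k$ if $\frac12$ is not an exponent, and $q\le2\cdot3^k$ otherwise.*

*Proof* Let $v$ be one of these $k$ values. By the midpoint condition, $2v$ is the sum of two different numbers of the form $\pm|2a_j-1|$. The larger of them is some $v'>v$. The smaller cannot be $-v'$, since $v\ne0$. So $v$ satisfies an equation of one of two types:

$$\text{(A)}\quad3v-v'=0,\qquad\qquad\text{(B)}\quad2v-v'\pm v''=0,\quad v''\notin\{v,v'\}.$$

Treat the values $0$ and $1$ as constants, and let $C$ be the integer coefficient matrix of the $k$ unknowns. The maximum argument of Lemma 5.1 shows that $C$ is nonsingular.

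Since $v'>v$, the principal submatrix of type (A) is triangular with diagonal entries $3$. Eliminate its unknowns. Each is replaced by a constant, or by a multiple of a type (B) unknown with coefficient at most $\frac13$.

A row of the resulting Schur complement is the sum of a diagonal entry $2$ and at most two further terms. Terms of modulus $1$ lie in different off-diagonal positions, and the other terms have modulus at most $\frac13$. The Euclidean norm of the row is therefore at most

$$\max\{\sqrt6,\ \sqrt5+\tfrac13,\ \tfrac83\}<3.$$

Hadamard's inequality gives $|\det C|\le3^k$.

Now substitute $v=1-2b$, where $b=\min\{a_i,1-a_i\}$. The coefficients in each of (A) and (B) have an even sum. So the system becomes $Cb=f$, where $f$ is integral if $\frac12$ is not an exponent, and half-integral otherwise. Cramer's rule gives the claim. □

**Theorem 5.2** *Let $r\ge2$, and assume the IPC. The ramification index $q$ satisfies the following bounds.*

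| Class | Bound in terms of $r$ | Bound in terms of $h$ |
|---|---|---|
| (I) | $2^{r-2}$ | $2^h$ |
| (II) | $2^{r-1}$ | $2^{h+1}$ |
| (III) | $3^{r-1}$ | $2\cdot3^h$ |

*If $\mathcal J$ is simple, then the three bounds in terms of $r$ are attained, and every positive integer $q\le2^{r-2}$ occurs in class* (I)*. In classes* (I) *and* (II)*, the extremal problems can be chosen so that $\|z(\mu)-z^*\|\asymp\mu^{1/q}$.*

*Proof* In classes (I) and (II), apply Lemma 5.1 to the $k$ distinct exponents outside the corresponding set $F$. They are midpoints, so $k\le h$. The smallest and the largest exponent are not midpoints, so they belong to $F$. Hence $k\le r-2$.

In class (III), the number $k$ of Lemma 5.2 is also at most $h$. If $k\ge1$, then the equation for the largest unknown shows that some exponent is $0$ or $1$. Thus $k\le r-1$, and $k\le r-2$ if $\frac12$ is an exponent. This proves all the upper bounds.

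Let $\mathcal J$ be simple. We list suitable exponents and appeal to Theorem 5.1.

For class (I), the case $q=1$ is immediate. Let $2\le q\le2^{r-2}$. Put $m_0=q$ and $m_{j+1}=\lceil m_j/2\rceil$, stopping when $m_k=1$. Then $k=\lceil\log_2q\rceil\le r-2$. Each $m_{j+1}$ is the mean of $m_j$ and either $0$ or $1$. Take the exponents $m_j/q$ for $0\le j\le k$, and let the remaining ones be $0$.

For class (II), take $0,\frac12,\frac14,\dots,2^{1-r}$.

In both constructions with $q\ge2$, some exponent $a_i$ equals $1/q$. Then $\langle x(\mu)-x^*,c_i\rangle\asymp\mu^{1/q}$ by (5), which gives the stated rate. For $q=1$, take all exponents equal to $0$; then $s(\mu)\asymp\mu$ in norm and $s^*=0$.

For class (III), define $a_i$ by $2a_i-1=(-3)^{1-i}$. Then $a_1=1$ and $1-a_{i+1}=(a_i+a_{i+1})/2$. The denominator of $a_r$ is $3^{r-1}$. □

For $h=0$, the last column recovers analyticity in $\mu$ for linear optimization, and analyticity in $\sqrt\mu$ for complementarity problems over the orthant [5]. For a convex quadratic problem with $h$ second-order cones and any number of linear inequalities, it gives $q\le2^{h+1}$.

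### 5.3 The Predictor Step

For $0<\gamma<1$, consider the wide neighborhood

$$\mathcal N(\gamma):=\{z\in\mathcal M\cap\mathrm{int}\,\mathcal K^2:\ s-\gamma g(z)x^{-1}\in\mathcal K\}.$$

The last condition says that $\lambda_{\min}(P(x^{1/2})s)\ge\gamma g(z)$, and it is invariant under $T_\mu$. The $\tau$-neighborhood of [1] lies in $\mathcal N(\gamma)$ for $\gamma=(1-\tau)^2/(1+\tau)^2$.

Fix adapted data and a number $\mu_0>0$.

**Lemma 5.3** *The points $T_\mu^{-1}z$ with $z\in\mathcal M\cap\mathcal K^2$ and $g(z)\le\mu\le\mu_0$ form a bounded set. Moreover, for $z\in\mathcal N(\gamma)$ with $g(z)\le\mu_0$,*

$$\langle x,c_i\rangle\asymp g(z)^{a_i},\qquad\langle s,c_i\rangle\asymp g(z)^{1-a_i}.\tag{11}$$

*Proof* By Theorem 4.1, the points $(\bar x,\bar s)=T_\mu^{-1}z(\mu)$ with $0<\mu\le\mu_0$ lie in a compact subset of $\mathrm{int}\,\mathcal K^2$. Let $(x',s')=T_\mu^{-1}z\in\mathcal K^2$. Dividing (2) by $\mu$, we obtain

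$$\langle x',\bar s\rangle+\langle\bar x,s'\rangle\le2(1+4\kappa)r.$$

This bounds $(x',s')$.

If $z\in\mathcal N(\gamma)$ and $\mu=g(z)$, then also $s'-\gamma x'^{-1}\in\mathcal K$. So $x'^{-1}$ is bounded, and the eigenvalues of $s'$ are bounded away from $0$. Thus $(x',s')$ stays in a compact subset of $\mathrm{int}\,\mathcal K^2$, and (11) follows. □

Put

$$q^*:=q\,\max_i\max\{a_i,1-a_i\}.$$

A midpoint is strictly closer to $\frac12$ than one of its two terms. By Theorem 5.1, some exponent is therefore $0$ or $1$, unless all of them equal $\frac12$. In the first case $q^*=q$, and in the second $q^*=1$.

**Theorem 5.3** *Let $\mathcal M$ be of class* (III) *and satisfy the IPC. Let $0<\gamma<1$, and let $d$ be a positive integer.*

(i) *If $d<q^*$, then there is $\theta>0$ such that every polynomial arc $\zeta:[0,1]\to\mathcal N(\gamma)$ of degree at most $d$ with $g(\zeta(0))\le\mu_0$ satisfies $g(\zeta(1))\ge\theta\,g(\zeta(0))$.*

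(ii) *If $d\ge q^*$, then for every sufficiently small $\mu$, a polynomial arc of degree at most $d$ in $\mathcal N(\gamma)$ joins $z(\mu)$ to a point $z^+$ with $g(z^+)=O(\mu^{(d+1)/q^*})$.*

*Proof* (i) Suppose that there are arcs $\zeta_j$ for which the ratio tends to $0$. Put $\mu_j=g(\zeta_j(0))$. Restart each arc at the last time when $g$ equals $\mu_j$, and reparametrize it affinely. We may then assume that $g\le\mu_j$ along $\zeta_j$.

By Lemma 5.3, the polynomials $T_{\mu_j}^{-1}\zeta_j$ are uniformly bounded on $[0,1]$. Their degrees are at most $d$, so a subsequence converges to a polynomial arc $(x(\alpha),s(\alpha))$ of degree at most $d$.

The polynomial $G(\alpha)=g(x(\alpha),s(\alpha))$ satisfies $G(0)=1$ and $G(1)=0$. Let $\bar\alpha$ be its first zero in $]0,1]$, and let $k\ge1$ be the multiplicity. Scaling (11) and passing to the limit, we get on $[0,\bar\alpha[$

$$\langle x(\alpha),c_i\rangle\asymp(\bar\alpha-\alpha)^{ka_i},\qquad\langle s(\alpha),c_i\rangle\asymp(\bar\alpha-\alpha)^{k(1-a_i)}.$$

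The left-hand sides are polynomials of degree at most $d$. So all $ka_i$ and $k(1-a_i)$ are integers not exceeding $d$. Hence $q$ divides $k$, and $d\ge q^*$. This is a contradiction.

(ii) By Theorem 4.1, $Z(\alpha)=z(\alpha^q)$ is analytic at $0$. Let $\zeta$ be its Taylor polynomial of degree $d$ at $\alpha_0=\mu^{1/q}$. It takes values in $\mathcal M$, and

$$\|\zeta(\alpha)-Z(\alpha)\|\le C\alpha_0^{d+1}\qquad(0\le\alpha\le\alpha_0),$$

with $C$ independent of $\mu$. The largest weight is $q^*/q$. Therefore, for $0<\alpha\le\alpha_0\le1$,

$$\big\|T_{\alpha^q}^{-1}\zeta(\alpha)-T_{\alpha^q}^{-1}Z(\alpha)\big\|\le C\alpha_0^{d+1}\alpha^{-q^*}.\tag{12}$$

The points $T_{\alpha^q}^{-1}Z(\alpha)$ lie in a compact set of pairs $(x,x^{-1})$. So there is $\eta>0$ such that every point within distance $\eta$ of this set is interior, satisfies the inequality defining $\mathcal N(\gamma)$, and has $g\le2$.

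Put $\alpha_1=(C\alpha_0^{d+1}/\eta)^{1/q^*}$. Since $d+1>q^*$, we have $\alpha_1<\alpha_0$ for small $\mu$. By (12), $\zeta([\alpha_1,\alpha_0])\subset\mathcal N(\gamma)$, and $g(\zeta(\alpha_1))\le2\alpha_1^q=O(\mu^{(d+1)/q^*})$. □

Consider a method that moves, in each iteration, along a bounded number of polynomial arcs inside $\mathcal N(\gamma)$. By Theorems 5.2 and 5.3, it can converge superlinearly on all strictly feasible SDO problems of order $r$ only if it allows degree at least $2^{r-2}$. This holds however the arcs are computed. Hence the fixed-order superlinear results of [2–4] have no counterpart of this form over symmetric cones.

### 5.4 Representations of Rational Powers

The classification also restricts what symmetric cones can model. Let $\vartheta\in\,]0,1[$ be rational with denominator $m$ in lowest terms, and put

$$S_\vartheta:=\{(u,y):0\le y\le1,\ 0\le u\le y^\vartheta\}.$$

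This set can be represented with $\lceil\log_2m\rceil$ three-dimensional second-order cones and linear inequalities. That count is optimal among the so-called simple representations [15]. We show that it is optimal among all second-order cone representations.

**Theorem 5.4** *Suppose that $S_\vartheta=\pi(\mathcal K\cap\mathcal A)$ for an affine space $\mathcal A$ and an affine map $\pi$. Then*

$$\min\{h,r-1\}\ge\log_2m.$$

*In particular, a representation by second-order cones and linear inequalities needs at least $\lceil\log_2m\rceil$ second-order cones, whatever their dimensions.*

*Proof* Passing to a subalgebra $\mathcal J(c)$ increases neither $r$ nor $h$. We first use this to make $\mathcal K\cap\mathcal A$ strictly feasible and compact. Let $V$ be the direction space of $\mathcal A$.

If $\mathcal A$ misses $\mathrm{int}\,\mathcal K$, pass to a proper face containing $\mathcal K\cap\mathcal A$.

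Suppose instead that $\mathcal A$ meets $\mathrm{int}\,\mathcal K$ and that $0\ne w\in V\cap\mathcal K$. Since $S_\vartheta$ is bounded, $\pi$ is constant along $w$. Let $c$ be the spectral idempotent of $w$ for the eigenvalue $0$, and put $\mathcal F=\{x\in\mathcal A:P(c)x\in\mathcal K\}$.

If $P(c)x$ is interior in the cone of $\mathcal J(c)$, then $x+\lambda w\in\mathcal K$ for large $\lambda$. Indeed, its image under $P(c+\lambda^{-1/2}(e-c))$ tends to the interior point $P(c)x+w$. Such points $x$ are dense in $\mathcal F$, and $S_\vartheta$ is closed. So $\pi(\mathcal F)=S_\vartheta$. By boundedness, $\pi$ is constant along $V\cap\ker P(c)$. This gives a representation in $\mathcal J(c)$.

Both operations lower the rank. We may thus assume that $\mathcal A$ meets $\mathrm{int}\,\mathcal K$ and that $V\cap\mathcal K=\{0\}$.

Write $\pi(x)=(u(x),y(x))$. Minimizing $y(x)$ over $\mathcal K\cap\mathcal A$ is now a problem of class (I) that satisfies the IPC. Take adapted data for it, and let $(x^*,s^*)$ be the limit of its path. Then $\pi(x^*)=(0,0)$ and $D_\mu x^*=x^*$. Also $y(x)=\langle x,s^*\rangle$ on $\mathcal A$, and $y(x(\mu))\le r\mu$.

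As in (6), choose a basis $v_k$ of $V$ and weights $\omega_k$ such that the vectors $\mu^{\omega_k}D_\mu^{-1}v_k$ converge to linearly independent vectors. Let $\omega$ be the least $\omega_k$ for which $u$ is not constant along $v_k$. We claim that $\vartheta=\omega$.

Let $x$ be feasible with $\pi(x)=(\mu^\vartheta,\mu)$. Lemma 5.3, applied to $(x,s^*)$, gives $x-x^*=\sum\xi_k\mu^{\omega_k}v_k$ with bounded $\xi_k$. Hence $\mu^\vartheta=O(\mu^\omega)$.

Conversely, take $k$ attaining $\omega$. For a fixed small $\eta>0$ and all small $\mu$, both points $x(\mu)\pm\eta\mu^\omega v_k$ are feasible, by Theorem 4.1(i). Their $y$-values are nonnegative with mean at most $r\mu$. So their $u$-values lie in $[0,(2r\mu)^\vartheta]$. These values differ by a nonzero constant multiple of $\mu^\omega$. Hence $\mu^\omega=O(\mu^\vartheta)$, which proves the claim.

Thus $\mathcal J[\vartheta]\ne0$, so $\vartheta$ is an exponent or a midpoint. By Theorem 5.1, it is a midpoint in either case. Apply Lemma 5.1 to $\vartheta$ together with the exponents in $]0,1[$. These are $k\le h$ midpoints. Since $0$ and $1$ must both be exponents, we also have $k\le r-1$. Therefore $m\le2^k\le2^{\min\{h,r-1\}}$. □

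## 6 Conclusions

For strictly feasible linear, convex quadratic and Cartesian $P_*(\kappa)$ problems over symmetric cones, we characterized the possible orders of the eigenvalues along the central path. Their common denominator is the ramification index of the path. It also determines the degree that a polynomial predictor needs for a superlinear step, and its sharp bound depends only on the rank.

Our results concern the central path itself, and the superlinear step in Theorem 5.3(ii) starts from an exact center. It remains open whether comparable bounds hold for the weighted and infeasible paths of [7,13], and for hyperbolicity cones with the degree in place of the rank.
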